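# HOW MUCH SHARING SURVIVES COMPOSITION? COST LAWS FOR PRODUCT CATALOGUES WITH MODEL ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Composing $n$ blocks, each with $M$ configurations and a $d$-dimensional mean model, gives $M^n$ teams and $d^n$ parameters. A known tensor law says that the model error at which sharing observations stops helping is independent of $n$. We determine how much sharing saves below that boundary. At a fixed allowance, the exponential saving collapses. Under Hoeffding certification, a nondegenerate block gives optimal cost $\Theta(M^n/n^j)$, where the integer $j$ changes at an explicit infinite sequence of thresholds. The known boundary is the first of them. At an exponentially small allowance, we find the exact cost exponent for every block model. It is a Legendre-type transform of the $p$-summing norms of a single block, and its $p=2$ term is the Kiefer–Wolfowitz value. The same exponent is minimax over all adaptive procedures, with preparation charged. The estimators that attain it come from Gelfand's spectral radius formula.

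## 1 INTRODUCTION

Ten copies of a four-role path model give $16^{10}$ teams and $8^{10}$ parameters. If the model is exact, sharing observations is 1,024 times cheaper than evaluating each team separately, and every further block doubles the saving.

*Which Teams Must Be Evaluated?* (Anonymous, 2026) studies this comparison when the model has a bounded error. Its authors find a relative allowance $\omega_*$ at and above which direct evaluation is optimal for their certificate. They also prove that a tensor product has the largest boundary among its factors. Every power of the path therefore has boundary $1/4$. This suggests that composition enlarges the saving at no cost in robustness. However, the boundary only decides whether the saving is positive. We ask **how much of the saving survives composition, and how accurate the model must be to keep all of it.**

First, we show that a fixed allowance leaves only a polynomial saving. For powers of the path, the saving has order $n$ on $[1/10,1/4)$, order $n^2$ on $[1/28,1/10)$, and so on. These orders hold for both observations and prepared teams.

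Second, we solve the regime in which exponential savings are possible. At relative allowance $e^{-\rho n}$, the optimal cost is $e^{nR(\rho)+o(n)}$, where
$$R(\rho)=\sup_{p\ge2}\{\log D_p-(p-2)\rho\}.$$
Here $D_p$ is the value of a convex design problem on one block, and $D_2=d$. No symmetry is assumed. Adaptive sampling and nonlinear estimation cannot improve the exponent.

Third, we compute the critical accuracy for complete bipartite blocks and for the path. Path powers keep their exact-model exponent up to allowance $2^{-3n/4}$, and this rate is sharp. Least squares needs allowance $O(2^{-n})$, and the general guarantee for misspecified linear models needs $O(2^{-3n/2})$.

## 2 Product Catalogues and Their Cost

A *block* is a catalogue $\mathcal T$ of $M$ configurations with a space $\mathcal Q\subseteq\mathbb R^{\mathcal T}$ of dimension $d$ that contains the constants. A team is a word $\mathbf x\in\mathcal T^n$. Observations are independent, lie in $[0,1]$, and have means $V$ within sup-norm distance $\eta$ of $\mathcal Q^{\otimes n}$. All means are required to precision $\epsilon$, with failure probability $\delta$. Put $\omega=\eta/\epsilon$. The block stays fixed as $n$ grows, and logarithms are natural.

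We use the certificate of Anonymous (2026). A *plan* has an allocation $q\ge0$ on $\mathcal T^n$ and a weight vector $w_{\mathbf x}$ for every target. The weights must *reproduce* the model, meaning that $w_{\mathbf x}\cdot y=y(\mathbf x)$ for all $y\in\mathcal Q^{\otimes n}$. The plan is feasible if
$$\omega\|e_{\mathbf x}-w_{\mathbf x}\|_1+\Big(\sum_{\mathbf s}\frac{w_{\mathbf x}(\mathbf s)^2}{q(\mathbf s)}\Big)^{1/2}\le1\qquad\text{for every }\mathbf x. \tag{1}$$
Here $e_{\mathbf x}$ is the indicator of $\mathbf x$, and weights vanish outside the support of $q$. One unit of $q$ represents $\log(2M^n/\delta)/(2\epsilon^2)$ observations.

For a normalized preparation price $t\ge0$, define
$$C_n(\omega,t)=\inf\Big\{t\,|\operatorname{supp}q|+\sum_{\mathbf s}q(\mathbf s)\Big\},\qquad H_n(\omega)=C_n(\omega,0),$$
with the infimum over feasible plans. Direct evaluation costs $(1+t)M^n$. The Kiefer–Wolfowitz theorem gives $H_n(0)=d^n$.

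For $x\in\mathcal T$, let $\Lambda_x$ be the least $\ell_1$ norm of a vector that reproduces $x$ within one block and vanishes at $x$. It is infinite if there is no such vector. Put $\Lambda=\min_x\Lambda_x$. The direct boundary is $\omega_*=1/(1+\Lambda)$ for every $n$ (Anonymous, 2026, Theorems 1 and 4).

## 3 What Does a Fixed Allowance Leave?

Call a block *nondegenerate* if $1<\Lambda<\infty$, or equivalently $0<\omega_*<1/2$. This includes every pairwise model on a full binary cube with $d<M$. Define
$$\omega^{(j)}=\frac1{1+\Lambda^j},\qquad j=1,2,\ldots$$

**Theorem 1 (A ladder of boundaries).** *Fix a nondegenerate block, a price $t\ge0$, and an allowance with $\omega^{(j+1)}\le\omega<\omega^{(j)}$. Then*
$$C_n(\omega,t)=\Theta\big(M^n/n^j\big).$$
*The smallest feasible support also has size $\Theta(M^n/n^j)$.*

The dimension $d$ does not appear in these orders. To gain one more factor of $n$, the model error must shrink by a factor of about $\Lambda$.

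For the lower bound, the residual can hide a product of peaked functions outside a Hamming ball of radius $j$. Every such ball must therefore receive a full direct sample count. For the upper bound, exact reconstruction requires whole coordinate lines to be sampled, apart from one point. An asymmetric covering code arranges this with only constant overhead. Appendix A.1 gives both arguments.

## 4 With a Shrinking Allowance: What Is the Exact Rate?

### 4.1 A one-block formula

For $2\le p<\infty$, define
$$D_p(\mathcal Q)=\min\Big\{\sum_sm_s:\ m\ge0,\quad \|y\|_\infty^p\le\sum_sm_s|y(s)|^p\ \text{ for all }y\in\mathcal Q\Big\}. \tag{2}$$
Call a vector $m$ that satisfies these constraints *$p$-dominating*. By Pietsch's theorem, $D_p^{1/p}$ is the $p$-summing norm of the identity on $(\mathcal Q,\|\cdot\|_\infty)$. Our proofs use only (2) and the following standard properties, verified in Appendix A.2.

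**Proposition 2 (Design constants).**

1. *$D_2=d$ and $d\le D_p\le\min\{M,d^{p/2}\}$.*
2. *$D_p(\mathcal Q\otimes\mathcal Q')=D_p(\mathcal Q)D_p(\mathcal Q')$.*
3. *If a transitive permutation group of $\mathcal T$ preserves $\mathcal Q$, then*
$$D_p=M\big/\min\{\|y\|_p^p:y\in\mathcal Q,\ \|y\|_\infty=1\}.$$

**Theorem 3 (Exact sampling exponent).** *For every block, if $-n^{-1}\log\omega_n\to\rho\in(0,\infty)$, then*
$$\lim_{n\to\infty}\frac1n\log H_n(\omega_n)=R(\rho):=\sup_{2\le p<\infty}\{\log D_p-(p-2)\rho\}. \tag{3}$$

The lower bound is Hölder's inequality. The substance of the theorem is that these inequalities are the only obstructions at exponential scale.

Attaining (3) requires weights with both small $\ell_1$ norm and small variance. Truncating a product estimator can control both, but it destroys reproduction. We instead encode symmetric estimators as polynomials, with one norm that enforces both requirements. The best estimator then corresponds to the norm of a power of one element in a quotient Banach algebra. Gelfand's formula expresses the growth of this norm through the characters of the algebra. The relevant characters are tuples of one-block model functions, to which (2) applies. Appendices A.3 and A.4 contain the proof.

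**Corollary 4 (Critical accuracy).** *The exponent $R(\rho)$ equals its exact-model value $\log d$ if and only if*
$$\rho\ge\rho_c:=\sup_{p>2}\frac{\log(D_p/d)}{p-2}.$$
*Moreover, $\rho_c\le\frac12\log d$.*

This follows at once from (3) and Proposition 2. Unequal blocks in fixed rational proportions are also covered: group them into one larger block, whose $\log D_p$ is the sum over its factors.

### 4.2 Beyond the certificate

The allocation in Theorem 3 is continuous and may give a team less than one observation. Sampling teams at random turns it into an actual procedure with the same exponent. No other procedure does better.

Let $\mathsf C_n$ be the minimax expected charge when each distinct team sampled costs $\kappa$ and each observation costs $c$. The infimum is over all adaptive, randomized procedures that stop almost surely and satisfy $\mathbb P\{\|\widehat V-V\|_\infty\le\epsilon\}\ge1-\delta$ under every law allowed by Section 2. The worst case is over the same laws.

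**Theorem 5 (Minimax total cost).** *Fix a block, $0<\epsilon\le1/12$, $0<\delta<1/2$, $\kappa\ge0$, $c>0$, and $\rho>0$. If $\eta=\epsilon e^{-\rho n}$, then*
$$\lim_{n\to\infty}\frac1n\log\mathsf C_n=R(\rho).$$
*A nonadaptive randomized procedure attains the exponent.*

The proof is in Appendix A.5.

## 5 Bipartite and Path Blocks

A graph $G$ defines the block $\operatorname{span}\{1,z_i,z_iz_j:ij\in E_G\}$ on the full sign cube. Let $\bar\xi_m$ be the average of $m$ independent uniform signs.

**Corollary 6 (Complete bipartite blocks).** *For $K_{a,b}$,*
$$D_p=\frac1{\mathbb E|\bar\xi_{a+1}|^p\;\mathbb E|\bar\xi_{b+1}|^p},\qquad \rho_c=\lambda_{a+1}+\lambda_{b+1},$$
*where $\lambda_m=-m\,\mathbb E[\bar\xi_m^2\log|\bar\xi_m|]$ and $0\log0=0$.*

**Proposition 7 (Path block).** *For the four-role path, $\rho_c=\frac34\log2$.*

Appendix A.6 proves both statements. The four-role star and path have the same size and dimension, and hence the same exact-model sampling cost. Their powers tolerate exponentially different errors (Table 1).

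Table 1: **Robustness of composed blocks with $M=16$ and $d=8$.** The last three columns give the allowance up to which cost $8^{n+o(n)}$ is certified, ignoring subexponential factors.

| Block | Ladder thresholds | Optimal | Uniform least squares | Dimension-only bound |
|---|---|---|---|---|
| Star $K_{1,3}$ | $1/3,\ 1/5,\ 1/9,\ldots$ | $2^{-n/2}$ | $(3/2)^{-n}$ | $2^{-3n/2}$ |
| Path $P_4$ | $1/4,\ 1/10,\ 1/28,\ldots$ | $2^{-3n/4}$ | $2^{-n}$ | $2^{-3n/2}$ |

## 6 Related work

The certificate, the boundary $\omega_*$, and its tensor law are due to Anonymous (2026). That paper also solves the sampling curve of a single path. The lower bound in Theorem 1 extends its use of products of dual witnesses.

Lattimore et al. (2020) use Kiefer & Wolfowitz (1960) to bound error amplification by the square root of the dimension, which gives the last column of Table 1. They also characterize noiseless, almost-surely correct estimation by a minimum over subsets of the catalogue. Theorems 3 and 5 treat noisy observations and reduce the whole cost–error exponent of a product model to one block. Maran & Szepesvári (2026) relate least-squares error to the Lebesgue constant and reduce it by using an enlarged feature space.

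Summing norms and their tensor properties are classical (Pietsch, 1967; Holub, 1970), as is the sign-average formula behind Corollary 6 (Gordon, 1969). Aubrun & Müller-Hermes (2024) express limits of individual tensor-power norms as operator ideal norms. Our problem constrains two norms of the same reproducing vector.

Lemma 8 is an analogue of extension theorems with subexponential loss for sections of line bundles (Zhang, 1995; Randriambololona, 2006). Fang (2019) approaches such extensions through the spectra of normed graded algebras, as we do. The covering recursion in Appendix A.1 is that of Cooper et al. (2002), adapted to a biased measure.

## 7 Discussion

The direct boundary is a local quantity. It detects whether one team can be reconstructed by changing one block, which yields a saving of order $n$. An exponential saving requires changing a positive fraction of the blocks, and reconstruction norms multiply across them.

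Three limits remain. Theorem 1 concerns the certificate (1). The proof of Theorem 3 gives no rate of convergence. Finally, Theorem 5 uses a random support. We have not determined the exponent of the smallest *fixed* support satisfying (1) at allowance $e^{-\rho n}$.

## 8 Conclusion

Composition preserves the point at which sharing starts to help, but a fixed model error reduces the certified saving to an integer power of the number of blocks. With exponentially small error, the $p$-summing norms of one block determine the optimal cost exponent over all procedures.

## A PROOFS

### A.1 Proof of the ladder

**Lower bound.** By linear-programming duality, each $x\in\mathcal T$ has a function $y_x\in\mathcal Q$ with $y_x(x)=1$ and $|y_x(s)|\le1/\Lambda$ for $s\ne x$. If $\Lambda_x=\infty$, the indicator of $x$ is such a function.

Fix a target $\mathbf x$, let $B$ be its Hamming ball of radius $j$, and put
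$$g(\mathbf s)=(1-\omega)\prod_iy_{x_i}(s_i).$$
Outside $B$ we have $|g|\le(1-\omega)\Lambda^{-j-1}\le\omega$, because $\omega\ge\omega^{(j+1)}$. Let $h$ equal $1$ at $\mathbf x$, equal $g$ on the rest of $B$, and vanish elsewhere. Then $|h|\le1$ and $\|h-g\|_\infty\le\omega$.

Take a feasible plan. Write $w=w_{\mathbf x}$, and let $\sigma$ be the square-root term in (1). Since $w$ reproduces constants, $\sigma>0$. Since it reproduces $g$,
$$1=w\cdot h+(e_{\mathbf x}-w)\cdot(h-g)\le\sigma\sqrt{q(B)}+1-\sigma.$$
Hence $q(B)\ge1$, and in particular $B$ meets the support. Summing over all centers shows that the total allocation and the support size are both at least
$$M^n\Big/\sum_{i\le j}\binom ni(M-1)^i=\Omega(M^n/n^j).$$

**A covering family.** Let $\mu$ be the law of a random set that contains each coordinate independently with probability $1/M$. We claim that there is a family $\mathcal C$ of subsets of $[n]$ such that

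- $\mu(\mathcal C)\le8M/n$, and
- every $A\notin\mathcal C$ has an element $i$ with $A\setminus\{i\}\in\mathcal C$.

For $n\le8M$, take all subsets. Otherwise split the coordinates into parts of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor\ge n/3$, and write $A=(A_1,A_2)$. Induction gives a family $\mathcal C_2$ on the second part with measure at most $24M/n$.

Put each subset of the first part into $\mathcal C_1$ independently with probability $4M/n$. Let $\mathcal U$ consist of the sets $A_1$ for which no deletion of one element lies in $\mathcal C_1$. Then
$$\mathbb E\,\mu(\mathcal U)=\mathbb E_{A_1\sim\mu}(1-4M/n)^{|A_1|}=(1-4/n)^{\lceil n/2\rceil}\le e^{-2}.$$
The family
$$\mathcal C=\{A:A_1\in\mathcal C_1\}\cup(\mathcal U\times\mathcal C_2)$$
has the covering property. Its expected measure is at most $(4+24e^{-2})M/n<8M/n$. This proves the claim.

**Upper bound.** Choose $x_*$ with $\Lambda_{x_*}=\Lambda$, and let $v$ attain this norm. Let $S_n$ consist of the words whose set of $x_*$-positions lies in $\mathcal C$. Then $|S_n|\le(8M/n)M^n$.

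A word outside $S_n$ has an $x_*$-position at which all $M-1$ replacements lie in $S_n$. Applying $v$ in that position reproduces the word. Words in $S_n$ reproduce themselves. Thus every word has reproducing weights on $S_n$ with $\ell_1$ norm at most $\Lambda$.

Now split the $n$ coordinates into $j$ groups of size at least $\lfloor n/j\rfloor$, and take products of these supports and weights. The resulting support $S$ and weights satisfy
$$|S|\le M^n\big(8M/\lfloor n/j\rfloor\big)^j,\qquad \|w_{\mathbf x}\|_2\le\|w_{\mathbf x}\|_1\le\Lambda^j.$$
The first term of (1) is at most $\omega/\omega^{(j)}<1$. The constant allocation $q=\Lambda^{2j}(1-\omega/\omega^{(j)})^{-2}$ on $S$ is therefore feasible. This proves Theorem 1. □

### A.2 Design constants and the lower exponent

**Proof of Proposition 2.** The Kiefer–Wolfowitz theorem states that
$$\min_\pi\ \max_{0\ne y\in\mathcal Q}\frac{\|y\|_\infty^2}{\sum_s\pi_sy(s)^2}=d,$$
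where $\pi$ ranges over probability vectors. This is $D_2=d$. For an optimal $\pi$, Jensen's inequality shows that $d^{p/2}\pi$ is $p$-dominating. The all-ones vector is also $p$-dominating. Normalizing $\|y\|_\infty=1$ shows that every $p$-dominating vector is $2$-dominating. This proves part 1.

A product of dominating vectors is dominating, as one sees by applying (2) to each variable in turn. Conversely, let $m$ be $p$-dominating for $\mathcal Q\otimes\mathcal Q'$, and fix $y'\in\mathcal Q'$ with $\|y'\|_\infty=1$. The vector $s\mapsto\sum_{s'}m_{ss'}|y'(s')|^p$ is $p$-dominating for $\mathcal Q$, so
$$\sum_{s'}\Big(\sum_sm_{ss'}\Big)|y'(s')|^p\ge D_p(\mathcal Q).$$
The second marginal of $m$, divided by $D_p(\mathcal Q)$, is thus $p$-dominating for $\mathcal Q'$. This proves part 2.

For part 3, average an optimal $m$ over the group to make it constant. □

**Lower bound in Theorem 3.** In a feasible plan, each $w=w_{\mathbf x}$ has $\|w\|_1\le1+1/\omega$ and $\sum w^2/q\le1$. For $y\in\mathcal Q^{\otimes n}$, Hölder's inequality gives
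$$|y(\mathbf x)|\le\sum|w||y|\le\|w\|_1^{1-2/p}\Big(\sum\frac{w^2}q\Big)^{1/p}\Big(\sum q|y|^p\Big)^{1/p}.$$
Therefore $(1+1/\omega)^{p-2}q$ is $p$-dominating for $\mathcal Q^{\otimes n}$. By Proposition 2,
$$H_n(\omega)\ge D_p^n\,(1+1/\omega)^{-(p-2)}.$$
Take logarithms, divide by $n$, let $n\to\infty$, and optimize over $p$. □

### A.3 Reproducing weights from a spectral radius

Write $\operatorname{Ent}$ for Shannon entropy. For a word $\mathbf s\in\mathcal T^n$ with letter frequencies $\tau$, put $u_n(\mathbf s)=e^{-n\operatorname{Ent}(\tau)}$. The number of words with frequencies $\tau$ lies between $(n+1)^{-M}e^{n\operatorname{Ent}(\tau)}$ and $e^{n\operatorname{Ent}(\tau)}$ (Cover & Thomas, 2006, Chapter 11). In particular, $u_n$ has total mass at most $(n+1)^M$.

**Lemma 8 (Simultaneous bias and variance control).** *Fix $\rho,\zeta>0$ and positive integers $(k_x)_{x\in\mathcal T}$ with sum $K$. For all sufficiently large $r$, put $n=rK$. Every word $\mathbf x$ containing each letter $x$ exactly $rk_x$ times has reproducing weights $w$ with*
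$$\|w\|_1\le e^{n(\rho+\zeta)},\qquad\sum_{\mathbf s}\frac{w(\mathbf s)^2}{u_n(\mathbf s)}\le e^{n(R(\rho)+\zeta)}.$$

*Proof.* Write $R=R(\rho)$ and $P_x=k_x/K$. For a stochastic matrix $W$ on $\mathcal T$, let $I(W)$ be its mutual information under input law $P$:
$$I(W)=\operatorname{Ent}\Big(\sum_xP_xW_x\Big)-\sum_xP_x\operatorname{Ent}(W_x)=\min_\pi\sum_xP_x\operatorname{KL}(W_x\|\pi).$$
This function is continuous and convex in $W$. Hence
$$\varphi(W)=\min\{\rho,\ (R-I(W))/2\}$$
is continuous and concave.

**Step 1: the algebra.** Take commuting variables $Z_{xs}$ for $x,s\in\mathcal T$. Let $\mathcal A_r$ be the complex span of the monomials $Z^\alpha$ whose exponent matrices have row sums $rk_x$. For $r\ge1$, put $W^\alpha_{xs}=\alpha_{xs}/(rk_x)$ and define
$$\Big\|\sum_\alpha c_\alpha Z^\alpha\Big\|=\sum_\alpha|c_\alpha|\,e^{-rK\varphi(W^\alpha)}.$$
Give $\mathcal A_0=\mathbb C$ its usual norm. If $\alpha$ and $\alpha'$ have grades $r$ and $r'$, concavity gives
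$$(r+r')\varphi(W^{\alpha+\alpha'})\ge r\varphi(W^\alpha)+r'\varphi(W^{\alpha'}).$$
The norm is therefore submultiplicative. The $\ell_1$ direct sum $\mathcal A$ of the spaces $\mathcal A_r$ is a commutative unital Banach algebra.

Let $\mathcal J_r\subseteq\mathcal A_r$ consist of the polynomials that vanish whenever every row $Z_x$ belongs to $\mathcal Q$. Their $\ell_1$ sum $\mathcal J$ is a closed ideal. It is proper because $\mathcal J_0=0$. Put
$$U=\prod_xZ_{xx}^{k_x}\in\mathcal A_1.$$

In a commutative unital complex Banach algebra, $\lim_r\|a^r\|^{1/r}=\max_\chi|\chi(a)|$. The maximum is over *characters*, the nonzero multiplicative linear functionals, all of which satisfy $|\chi(a)|\le\|a\|$ (Rudin, 1991, Chapters 10–11). Apply this to $\mathcal A/\mathcal J$. Since $\mathcal J$ is graded,
$$\lim_{r\to\infty}\ \Big(\min_{F\in U^r+\mathcal J_r}\|F\|\Big)^{1/r}=\max_{\chi:\ \chi(\mathcal J)=0}|\chi(U)|. \tag{4}$$
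We show that the right side is at most one.

**Step 2: characters are one-block functions.** Let $\chi$ vanish on $\mathcal J$, with $\chi(U)\ne0$. Since $k_x\ge1$, the expression $UZ_{xs}/Z_{xx}$ is a monomial in $\mathcal A_1$. Define
$$y_x(s)=\chi(UZ_{xs}/Z_{xx})/\chi(U).$$
Then $y_x(x)=1$. If a real linear form $f$ vanishes on $\mathcal Q$, then $(U/Z_{xx})f(Z_x)\in\mathcal J_1$, so $f(y_x)=0$. Thus $\operatorname{Re}y_x\in\mathcal Q$. Every $p$-dominating vector $m$ consequently satisfies
$$\sum_sm_s|y_x(s)|^p\ge\|\operatorname{Re}y_x\|_\infty^p\ge1. \tag{5}$$

For $\alpha$ of grade $r$, apply $\chi$ to the identity
$$Z^\alpha U^{rK}=U^r\prod_{x,s}(UZ_{xs}/Z_{xx})^{\alpha_{xs}}.$$
This gives $\chi(Z^\alpha)=\chi(U)^r\prod_{x,s}y_x(s)^{\alpha_{xs}}$.

Let $\mathcal W$ be the compact convex set of stochastic matrices with $W_{xs}=0$ whenever $y_x(s)=0$. On $\mathcal W$, define the linear function
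$$\ell(W)=\sum_{x,s:\ y_x(s)\ne0}P_xW_{xs}\log|y_x(s)|.$$
Every rational $W\in\mathcal W$ equals some $W^\alpha$. The bound $|\chi(Z^\alpha)|\le\|Z^\alpha\|$, followed by continuity, gives
$$K^{-1}\log|\chi(U)|+\ell(W)+\varphi(W)\le0\qquad(W\in\mathcal W). \tag{6}$$

**Step 3: the spectral radius is at most one.** The minimax theorem for a continuous concave–affine function on compact convex sets gives
$$\max_{W\in\mathcal W}(\ell+\varphi)=\min_{0\le\theta\le1}\ \max_{W\in\mathcal W}\Big\{\ell(W)+(1-\theta)\rho+\frac\theta2\big(R-I(W)\big)\Big\}. \tag{7}$$
For $\theta=0$, the identity matrix gives the value $\rho>0$.

For $\theta>0$, put $p=2/\theta$ and let $m$ attain $D_p$. Choose
$$W_{xs}=\frac{m_s|y_x(s)|^p}{\sum_{s'}m_{s'}|y_x(s')|^p}.$$
By (5), the denominators are at least one. Therefore
$$I(W)\le\sum_xP_x\operatorname{KL}(W_x\|m/D_p)\le\log D_p+p\,\ell(W).$$
The expression in braces in (7) is then at least
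$$\frac{R+(p-2)\rho-\log D_p}{p}\ge0,$$
by the definition of $R$. So (7) is nonnegative, and (6) gives $|\chi(U)|\le1$.

**Step 4: from polynomials to weights.** By (4), for all large $r$ there is a polynomial
$$F=\sum_\alpha c_\alpha Z^\alpha\in U^r+\mathcal J_r,\qquad\|F\|\le e^{n\zeta/3}.$$
Taking real parts of its coefficients preserves both properties.

For a source word $\mathbf s$, let $\alpha_{xs}$ count the positions $i$ with $(x_i,s_i)=(x,s)$. Let $N_\alpha$ be the number of source words with count matrix $\alpha$. Set
$$w(\mathbf s)=c_\alpha/N_\alpha.$$

For any functions $(f_x)_{x\in\mathcal T}$ in $\mathcal Q$, the product $y(\mathbf s)=\prod_if_{x_i}(s_i)$ satisfies
$$w\cdot y=F\big((f_x)_x\big)=\prod_xf_x(x)^{rk_x}=y(\mathbf x).$$
By polarization, these products span the elements of $\mathcal Q^{\otimes n}$ that are invariant under the coordinate permutations fixing $\mathbf x$. Both $w$ and $e_{\mathbf x}$ are invariant under those permutations. Averaging over them shows that $w$ reproduces all of $\mathcal Q^{\otimes n}$.

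Since $\varphi\le\rho$,
$$\|w\|_1=\sum_\alpha|c_\alpha|\le e^{n\rho}\|F\|.$$
Apply the lower bound on the number of words with given frequencies to each row of $\alpha$. For $\mathbf s$ with count matrix $\alpha$, this gives
$$N_\alpha u_n(\mathbf s)\ge(n+1)^{-M^2}e^{-nI(W^\alpha)}.$$
Since $\varphi\le(R-I)/2$,
$$\sum_{\mathbf s}\frac{w(\mathbf s)^2}{u_n(\mathbf s)}\le(n+1)^{M^2}\sum_\alpha c_\alpha^2e^{nI(W^\alpha)}\le(n+1)^{M^2}e^{nR}\|F\|^2.$$
Both claimed bounds follow for large $r$. □

### A.4 One allocation for all targets

We now prove the upper bound in Theorem 3. Fix $0<\rho'<\rho$, and choose $\zeta>0$ so small that $(1+M\zeta)(\rho'+\zeta)<\rho$. Put $r=\lceil\zeta n\rceil$ and $\bar n=n+Mr$.

Given a target with letter counts $n_x$, set $k_x=\lfloor n_x/r\rfloor+1$. Append letters until the counts are $rk_x$. The padded word has some length $n'\in[n,\bar n]$. Because $1\le k_x\le1+1/\zeta$, only finitely many vectors $k$ occur, independently of $n$. For large $n$, Lemma 8 with parameter $\rho'$ therefore applies to all padded targets at once.

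Sum each resulting weight vector over the appended coordinates. The new weights reproduce the original target, because $y\otimes1\in\mathcal Q^{\otimes n'}$ whenever $y\in\mathcal Q^{\otimes n}$. Their $\ell_1$ norm does not increase. By Cauchy–Schwarz, neither does $\sum w^2/u_{n'}$, once $u_{n'}$ is replaced by its marginal on the first $n$ coordinates.

Let $u$ be the sum of these marginals over $n\le n'\le\bar n$. It does not depend on the target, and its mass is polynomial in $n$. Set
$$q=4e^{\bar n(R(\rho')+\zeta)}u.$$
The square-root term of (1) is at most $1/2$. The first term is at most $\omega_n(1+e^{\bar n(\rho'+\zeta)})$, which tends to zero. The plan is feasible for large $n$, so
$$\limsup_n\frac1n\log H_n(\omega_n)\le(1+M\zeta)\big(R(\rho')+\zeta\big).$$

The function $R$ is convex and takes values in $[\log d,\log M]$, so it is continuous on $(0,\infty)$. Letting $\zeta\downarrow0$ and then $\rho'\uparrow\rho$ completes the proof. □

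### A.5 Arbitrary procedures

**Upper bound.** Put $\omega=e^{-\rho n}$. Theorem 3 gives a plan that is feasible at allowance $2\omega$ and has total allocation $H=e^{nR(\rho)+o(n)}$. Its weights satisfy
$$|w_{\mathbf x}\cdot V-V(\mathbf x)|\le\eta\|e_{\mathbf x}-w_{\mathbf x}\|_1\le\epsilon/2.$$

Draw a source $\mathbf s$ from $q/H$ and observe its outcome $Y$. The variable $Hw_{\mathbf x}(\mathbf s)Y/q(\mathbf s)$ has mean $w_{\mathbf x}\cdot V$ and, by (1), second moment at most $H$. By Chebyshev's inequality, an average of $\lceil16H/\epsilon^2\rceil$ independent copies is within $\epsilon/2$ of that mean with probability at least $3/4$.

Take the median of $\lceil8\log(M^n/\delta)\rceil$ such averages. Hoeffding's inequality bounds its failure probability by $\delta/M^n$. The same observations serve all targets, so a union bound gives the required guarantee. The procedure uses $e^{nR(\rho)+o(n)}$ observations, each adding at most $\kappa+c$ to the charge.

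**Lower bound.** Take any valid procedure. Let $N(\mathbf s)$ be its expected number of observations of $\mathbf s$ when all outcomes are Bernoulli$(1/2)$. We may assume these expectations are finite.

Let $y\in\mathcal Q^{\otimes n}$ satisfy $|y(\mathbf x)|=\|y\|_\infty=1$, and put
$$h=y\,\mathbf 1\{|y|>\omega/3\},\qquad V'=\tfrac12+3\epsilon h.$$
Then $V'$ takes values in $[1/4,3/4]$ and lies within $\eta$ of the model function $\frac12+3\epsilon y$. Bernoulli outcomes with means $V'$ are therefore allowed. The event $\{|\widehat V(\mathbf x)-\frac12|\le\epsilon\}$ has probability at least $1-\delta$ under the first law and at most $\delta$ under the second.

For any adaptive procedure, the sum of expected counts times per-source divergences bounds the binary divergence between the two probabilities of a terminal event (Kaufmann et al., 2016, Lemma 1). Also,
$$\operatorname{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+a)\big)=-\tfrac12\log(1-4a^2)\le4a^2\qquad(|a|\le\tfrac14).$$
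With $b_\delta=(1-2\delta)\log\frac{1-\delta}\delta>0$, we obtain
$$b_\delta\le36\epsilon^2\sum Nh^2\le36\epsilon^2(3/\omega)^{p-2}\sum N|y|^p.$$
The vector $N$ does not depend on $y$. Thus $36\epsilon^2(3/\omega)^{p-2}N/b_\delta$ is $p$-dominating, and
$$\mathsf C_n\ge\frac{c\,b_\delta}{36\epsilon^2}\,D_p^n\,(\omega/3)^{p-2}$$
for every $p\ge2$. This proves Theorem 5. □

### A.6 Explicit blocks

Sign changes act transitively on the cube and preserve every graph model. Part 3 of Proposition 2 therefore applies.

**Complete bipartite blocks.** An additive function $y=\beta_0+\sum_{i=1}^a\beta_iz_i$ has $\|y\|_\infty=\sum_i|\beta_i|$. Under the uniform law, $|y|$ is distributed as $\big|\sum_{i=0}^a|\beta_i|\xi_i\big|$ for independent signs $\xi_i$. Its $p$th moment is convex and symmetric in $(|\beta_i|)$, so on the simplex it is minimized at equal coefficients. The additive block thus has $D_p=1/\mathbb E|\bar\xi_{a+1}|^p$.

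The $K_{a,b}$ model is the tensor product of two additive blocks, which gives its $D_p$. Moments are log-convex in $p$, so $\log D_p$ is concave. The supremum defining $\rho_c$ is then the derivative at $p=2$, namely $\lambda_{a+1}+\lambda_{b+1}$. This proves Corollary 6. For the star, $\lambda_2=0$ and $\lambda_4=\frac12\log2$. □

**The path.** Let $x$ be the all-plus configuration, and put
$$g=\tfrac18(1+z_1+z_2+z_3+z_4+z_1z_2+z_2z_3+z_3z_4).$$
Then $g(x)=1$. Elsewhere, $|g|$ equals $1/2$ twice, $1/4$ eight times, and zero five times. The row at $x$ of the orthogonal projection onto $\mathcal Q$ is $g/2$. Hence
$$y(x)=\sum_{s\ne x}g(s)y(s)\qquad(y\in\mathcal Q). \tag{8}$$

Write $p=2+u$ and $D_p=16/B_p$, where $B_p$ is the minimum in Proposition 2. Testing $y=g$ gives
$$B_p\le1+\tfrac12\,2^{-u}+\tfrac12\,4^{-u}.$$
Letting $u\downarrow0$ in $u^{-1}\log(2/B_p)$ shows that $\rho_c\ge\frac34\log2$.

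For the reverse inequality, use symmetry to assume that a minimizer has $y(x)=1$. The exponent conjugate to $p$ is $2-b$, where $b=u/(1+u)$. Hölder's inequality applied to (8) gives
$$B_p\ge1+\Big(\frac{2^b+4^b}2\Big)^{-(1+u)}.$$
Put $v=\frac34u\log2$. Using $\cosh a\le e^{a^2/2}$ and $(1+u)b^2\le u^2$,
$$\Big(\frac{2^b+4^b}2\Big)^{1+u}=e^{2v}\cosh\Big(\frac{b\log2}2\Big)^{1+u}\le e^{2v+2v^2/9}.$$
Consequently,
$$e^vB_p\ge e^v+e^{-v}(1-2v^2/9)\ge2+v^2-2v^2/9\ge2.$$
Thus $\log(D_p/8)\le\frac34(p-2)\log2$ for every $p\ge2$. This proves Proposition 7. □

**Least-squares entries in Table 1.** Uniform least squares uses the rows of the orthogonal projection. For the path, these have $\ell_1$ norm $\|g/2\|_1=2$. For the star, each row has one entry $1/2$ and four entries of absolute value $1/4$, so its norm is $3/2$. These norms multiply across blocks, and the first term of (1) gives the stated allowances.
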